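# A Short Proof of an Exponential Lower Bound on the Lengths of Branch-and-Cut Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branch-and-cut can be used to certify that a 0-1 integer program is infeasible. Dash showed that such certificates for the clique-coloring inequalities have exponential length when branching is on single variables and the cuts are Gomory-Chvátal cuts, lift-and-project cuts and $N_0$-cuts. We give a short, self-contained proof of this theorem. For $n$ vertices and clique size $\lfloor n^{2/3}\rfloor$, it yields the lower bound $2^{\Omega(n^{1/3})}$. The proof applies bottleneck counting directly to the branch-and-cut tree, without interpolation or circuit lower bounds. Its central step is an extremal choice followed by a first-moment estimate.

**Key words.** Cutting planes, branch-and-cut proofs, proof complexity, bottleneck counting.

## 1 Introduction

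When a branch-and-cut algorithm finds that an integer program has no solution, its branchings and cuts form a proof of that fact. A lower bound on the lengths of all such proofs limits every algorithm that uses the same kinds of cuts, however it selects them.

Jeroslow (1974) gave an exponential bound for pure branch-and-bound. Pudlák (1997) gave one for Gomory-Chvátal cuts, using inequalities which assert that a graph has both a $k$-clique and a $(k-1)$-coloring. Following the interpolation method of Krajíček (1997), he turned a proof of infeasibility into a monotone real circuit, and then extended the circuit lower bound of Razborov (1985) and Alon and Boppana (1987) to such circuits. Dash (2002, Theorem 5.8) added lift-and-project cuts, $N_0$-cuts and branching on variables, and obtained the bound $2^{\Omega((n/\log n)^{1/3})}$ for $k=n^{2/3}$. His proof rotates cuts to eliminate the branches, separates each cut into two parts, and applies Pudlák's circuit bound.

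Both stages of this approach have since been improved. Dash (2010) proved interpolation for split cuts, and Filmus, Hrubeš and Lauria (2016) proved it for all sound inferences of a linear inequality from two others. The bottleneck counting method of Haken (1995) gave more elementary circuit bounds; see Haken and Cook (1999) and Jukna (1999, 2012). The shortest earlier route to Dash's theorem that we know combines two-premise interpolation with one of these circuit bounds.

Circuits can also be avoided. Sokolov (2023) applied bottleneck counting directly to cutting-plane proofs of random formulas. Beame and Whitmeyer (2025) and de Rezende et al. (2026) adapted his argument to binary pigeonhole and clique formulas. These three papers are the closest to ours in method. Sheshadri (2026) treats a stronger system, which includes $N_+$-cuts, using signed weights and hypercontractivity. His bound for a clique-coloring formula with $k=\lfloor n/2\rfloor$ is $2^{\Omega(n^{1/18})}$.

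In this paper we prove Dash's theorem, for the same inequalities, cuts and branching rule, with the bound $2^{\Omega(n^{1/3})}$. The only outside result we use is Farkas' lemma. Our aim is brevity; larger exponents for the clique problem are available by lifting methods (de Rezende and Vinyals 2025).

We take from the work on bottleneck counting the plan of passing through a proof and discarding the assignments that lack a small certificate. The main task in that plan is to show that each step discards very little. Jukna, Sokolov and their successors do this by constructing a tree of partial certificates and counting its paths. We need no such tree: we pass to a maximal dense restriction of the discarded set and compute one expectation. Since our certificates are plain vertex sets for both cliques and colorings, one lemma serves both sides. Branches are handled where they stand, and no cut has to be rotated or separated.

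The maximal dense restriction is a standard device; see Göös et al. (2016) and Alweiss et al. (2021). Sheshadri (2026) also combines it with an extreme member of the restricted set, for the row side of his argument. The description of inequalities by triangles comes from Sokolov (2017), Hrubeš and Pudlák (2018) and Garg et al. (2018).

Sections 2 and 3 define the cuts, the proofs and the clique-coloring inequalities. Section 4 contains the counting argument, and Section 5 derives the lower bound from it. Section 6 lists two questions.

## 2 Three Classes of Cutting Planes

We write an inequality in the variables $w=(w_1,\dots,w_d)$ as $g\ge0$, with $g$ affine, and an equation as two inequalities. Every system below includes the bounds $w_j\ge 0$ and $1-w_j\ge0$.

A *combination* of a system $g_1\ge0,\dots,g_\ell\ge0$ is a function $\sum_i\lambda_i g_i$ with all $\lambda_i\ge0$. By Farkas' lemma, $u\ge0$ is valid for the polytope defined by the system exactly when $u$ is a combination. Because the bounds are present, this holds even if the polytope is empty.

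We consider the following cuts $h\ge0$, where $h$ is affine.

(i) A *Gomory-Chvátal cut* (Gomory 1958, Chvátal 1973) has $h=\lfloor\delta\rfloor-\pi^Tw$, where $\pi$ is integral and $\delta-\pi^Tw$ is a combination.

(ii) A *lift-and-project cut* (Balas, Ceria and Cornuéjols 1993) has
$$h=u\,w_j+v\,(1-w_j)+\lambda\,(w_j^2-w_j)$$
for some index $j$, combinations $u,v$ and real $\lambda$. Taking $u=v$ and $\lambda=0$ shows that every combination is such a cut.

(iii) An *$N_0$-cut* (Lovász and Schrijver 1991) has
$$h=\sum_{j=1}^d\big[\,u_j\,w_j+v_j\,(1-w_j)+\lambda_j\,(w_j^2-w_j)\,\big]\tag{1}$$
for combinations $u_j,v_j$ and reals $\lambda_j$. Here products are expanded in the order written, and $w_iw_j$ and $w_jw_i$ count as different monomials when $i\ne j$.

Say that $h$ *follows from* $u$ and $v$ if every 0-1 point with $u\ge0$ and $v\ge0$ has $h\ge0$. We need just one property of the cuts.

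**Lemma 2.1** *If $h\ge0$ is a cut of type (i), (ii) or (iii), then $h$ is a sum of at most $d$ affine functions, each of which follows from two combinations.*

**Proof:** In case (i), $h$ follows from $\delta-\pi^Tw$, taken twice. In case (ii), $h$ equals $u$ or $v$ at each 0-1 point. In case (iii), every quadratic monomial of the $j$th bracket of (1) has right-hand factor $w_j$, so it cannot cancel against another bracket. Each bracket is therefore affine, and case (ii) applies to it. □

## 3 Branch-and-Cut Proofs

A *branch-and-cut proof of infeasibility* of a system is a finite rooted tree with a sequence of cuts, possibly empty, at each node. Each non-leaf node selects a variable $w_j$ and has two children, which receive the equations $w_j=0$ and $w_j=1$.

At any stage, the *current system* consists of the original inequalities together with the branching equations and cuts met so far on the path from the root. Each cut must be a cut for the current system. At the end of each leaf, the current system must have no real solution; for instance, it may contain $-1\ge0$.

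The *length* of the proof is the number of cuts plus the number of non-leaf nodes. Following Dash, we call it an *L-M-G branch-and-cut proof* if all its cuts are of types (i)–(iii). Coefficients may be arbitrarily large.

Let $V=\{1,\dots,n\}$ be a set of vertices. The *clique-coloring system* $\mathcal I_{n,k}$ has variables $x_i$, $y_{is}$ and $z_{ij}$, where $i,j\in V$, $i<j$ and $1\le s\le k-1$. It consists of the 0-1 bounds and
$$\sum_i x_i\ge k,\tag{2}$$
$$x_i+x_j\le 1+z_{ij}\quad\text{for all } i<j,\tag{3}$$
$$\sum_s y_{is}=1\quad\text{for all } i,\tag{4}$$
$$y_{is}+y_{js}\le 2-z_{ij}\quad\text{for all } i<j \text{ and all } s.\tag{5}$$
A 0-1 solution would be a graph $z$ with a clique $x$ of size at least $k$ and a proper $(k-1)$-coloring $y$, so there is none. For $k=n^{2/3}$ this is the system (28)–(31) of Dash (2002).

## 4 Triangles and Bottleneck Counting

Throughout Sections 4 and 5, $n$, $k$ and $r$ are positive integers with
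$$4r^2<k\qquad\text{and}\qquad 6rk\le n.\tag{6}$$

We use two kinds of *labelings* of $V$. A *clique* is a map $a:V\to\{0,1\}$ with exactly $k$ ones. A *coloring* is any map $c:V\to\{1,\dots,k-1\}$. Let $\mathcal A$ and $\mathcal C$ be the sets of all cliques and all colorings.

A *clash* of $a$ and $c$ is a pair $\{i,j\}$ of distinct vertices with $a_i=a_j=1$ and $c_i=c_j$. Every clique has a clash with every coloring, by the pigeonhole principle. The first lemma says that a small set of vertices is nevertheless unlikely to contain one.

**Lemma 4.1** *Fix a labeling $\eta$ of either kind. Let $\omega$ be a uniformly random labeling of the other kind, conditioned on its values on a set $W$ with $|W|\le r$. Suppose that these values give no clash with $\eta$ inside $W$. Then for every $S\subseteq V$ with $|S|\le2r$, the expected number of clashes of $\omega$ and $\eta$ inside $S$ is at most $1/2$.*

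**Proof:** If $\omega$ is a coloring, each pair not contained in $W$ is a clash with probability at most $1/(k-1)$. The expectation is at most $2r^2/(k-1)\le1/2$.

Suppose $\omega$ is a clique, and put $p=k/(n-r)$. By (6), $rp\le1/5$. A vertex outside $W$ has label 1 with probability at most $p$, and two such vertices both have label 1 with probability at most $p^2$. The vertices of $W$ with label 1 have distinct colors under $\eta$, so each vertex outside $W$ can clash with at most one of them. The expectation is thus at most $2rp+2r^2p^2\le 12/25$. □

A *triangle* is a set of the form
$$T=\{(a,c)\in A\times C\mid f(a)+f'(c)<0\},$$
where $A\subseteq\mathcal A$, $C\subseteq\mathcal C$, and $f,f'$ are real functions. The intersection of a triangle with a product set is again a triangle. For a labeling $\omega$, let $T(\omega)$ be the set of labelings paired with $\omega$ in $T$. As $\omega$ ranges over the labelings of one kind, the sets $T(\omega)$ are totally ordered by inclusion.

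A *certificate* for $\omega$ in $T$ is a set $S\subseteq V$ which contains, for each $\eta\in T(\omega)$, a clash of $\omega$ and $\eta$. The *width of $\omega$ in $T$* is the least size of a certificate. The *width of $T$* is the largest width in $T$ of a labeling of either kind. Taking unions of certificates shows that
$$T\subseteq T'\cup T''\ \Longrightarrow\ \operatorname{width}(T)\le\operatorname{width}(T')+\operatorname{width}(T'').\tag{7}$$

An inference from two premises can therefore double the width. The next lemma lets us halve it again at very little cost.

**Lemma 4.2** *Let $T$ be a triangle of width at most $2r$. Among all labelings of either given kind, the fraction having width greater than $r$ in $T$ is at most $2^{-r/2}$.*

**Proof:** Let $B$ be the set of labelings of the given kind with width greater than $r$, and let $\omega$ be a uniformly random labeling of that kind. A *pattern* $\sigma$ on $W\subseteq V$ is a possible value of $\omega|_W$. We write $\Pr[\,\cdot\mid\sigma]$ for probability conditioned on $\omega|_W=\sigma$.

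Suppose the lemma fails. Then the empty pattern satisfies
$$\Pr[\,\omega\in B\mid\sigma\,]>2^{(|W|-r)/2}.\tag{8}$$
Choose a pattern $\sigma$ satisfying (8) with $|W|$ as large as possible. Probabilities are at most 1, so $|W|<r$.

Let $B_\sigma$ be the nonempty set of members of $B$ that extend $\sigma$, and choose $\beta\in B_\sigma$ with $T(\beta)$ smallest. As $W$ is too small to be a certificate for $\beta$, some $\eta\in T(\beta)$ has no clash with $\beta$, and hence none with $\sigma$, inside $W$. Let $S$ be a certificate for $\eta$ with $|S|\le2r$. The sets $T(\cdot)$ are nested, so $\eta$ is paired in $T$ with every member of $B_\sigma$. Every member of $B_\sigma$ therefore has a clash $e\subseteq S$ with $\eta$, and necessarily $e\not\subseteq W$.

Fix a pair $e\subseteq S$ with $e\not\subseteq W$. Whether $e$ is a clash of $\omega$ and $\eta$ is determined by the pattern of $\omega$ on $W\cup e$. Since $|W|<|W\cup e|\le|W|+2$, the maximality of $|W|$ gives $\Pr[\omega\in B\mid\tau]\le 2^{(|W|+2-r)/2}$ for every pattern $\tau$ on $W\cup e$. Summing over these pairs $e$ and applying Lemma 4.1, we get
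$$
\begin{aligned}
\Pr[\,\omega\in B\mid\sigma\,]&\le\sum_e\Pr[\,\omega\in B\text{ and }e\text{ is a clash}\mid\sigma\,]\\
&\le 2^{(|W|+2-r)/2}\sum_e\Pr[\,e\text{ is a clash}\mid\sigma\,]\ \le\ 2^{(|W|-r)/2}.
\end{aligned}
$$
This contradicts (8). □

A *triangle derivation* is a sequence of triangles $T_1,\dots,T_m$ with $T_m=\mathcal A\times\mathcal C$, in which each term either has width at most 2 or lies in the union of two earlier terms, possibly equal.

**Proposition 4.3** *Every triangle derivation has at least $2^{r/2-1}$ terms.*

**Proof:** Starting from $Q_0=\mathcal A\times\mathcal C$, we construct product sets $Q_0\supseteq Q_1\supseteq\dots\supseteq Q_m$ such that $T_j\cap Q_i$ has width at most $r$ whenever $j\le i$.

Given $Q_{i-1}$, the triangle $T_i\cap Q_{i-1}$ has width at most $2r$, by (7) and the definition of a derivation. Obtain $Q_i$ by deleting from the two factors of $Q_{i-1}$ all labelings whose width in this triangle exceeds $r$. Deletion increases no width, so $Q_i$ has the required property. By Lemma 4.2, the step removes at most a fraction $2^{-r/2}$ of $\mathcal A$ and of $\mathcal C$.

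If $m<2^{r/2-1}$, then $Q_m=A\times C$ retains more than half of the cliques and more than half of the colorings. Take $a\in A$, and a certificate $S$ for $a$ in $T_m\cap Q_m=A\times C$ with $|S|\le r$. More than half of all colorings clash with $a$ inside $S$. This contradicts Lemma 4.1 with $W=\emptyset$. □

## 5 Bounds for Branch-and-Cut Proofs

It remains to read a branch-and-cut proof as a triangle derivation. The system $\mathcal I_{n,k}$ has $d=nk+\binom n2$ variables and $M=1+k\binom n2+2n+2d$ inequalities. By (6), $n\ge30$ and $k\le n/6$, so $2d+1\le2n^2$ and $M+1\le n^3$.

**Lemma 5.1** *An L-M-G branch-and-cut proof of infeasibility of $\mathcal I_{n,k}$ of length $L$ yields a triangle derivation with at most $2n^5(2L+1)^2$ terms.*

**Proof:** Append the cut $-1\ge0$ at every leaf, where it is a combination. There are at most $L+1$ leaves, so the number of cuts and non-leaf nodes is now at most $2L+1$. Each cut is derived from a system of at most $M+2L$ inequalities.

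For a clique $a$ and a coloring $c$, define a 0-1 point $w(a,c)$ by
$$x_i=a_i,\qquad z_{ij}=a_ia_j,\qquad y_{is}=1\iff c_i=s.$$
Each coordinate depends on $a$ alone or on $c$ alone. Hence, for a node $t$, the pairs $(a,c)$ whose points satisfy the branching equations on the path to $t$ form a product set $R_t$. For the same reason,
$$T(t,h)=\{(a,c)\in R_t\mid h(w(a,c))<0\}$$
is a triangle for every affine $h$. If $h$ follows from $u$ and $v$, then
$$T(t,h)\subseteq T(t,u)\cup T(t,v).\tag{9}$$
We list triangles in three stages.

*Original inequalities.* List $T(\text{root},g)$ for each inequality $g\ge0$ of $\mathcal I_{n,k}$. The points $w(a,c)$ satisfy (2)–(4) and the bounds. They violate (5) for $i,j,s$ only if $\{i,j\}$ is a clash. All these triangles therefore have width at most 2.

*Cuts.* Take the cuts in order along the tree, ancestors first. For a cut $h\ge0$ at node $t$, we extend the list so that it ends with $T(t,h)$.

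For each inequality $g\ge0$ of the current system, $T(t,g)$ already lies in a listed triangle. Indeed, it is empty if $g$ comes from a branching equation. Otherwise it lies in $T(t',g)$, where $t'$ is the node at which $g$ was introduced.

Write $h=h_1+\dots+h_q$ as in Lemma 2.1, with $q\le d$ and $h_j$ following from combinations $u_j$ and $v_j$. List $T(t,\cdot)$ for the partial sums of each $u_j$ and each $v_j$, then for each $h_j$, and then for the partial sums of $h_1+\dots+h_q$. Each of these functions follows from two functions that occur earlier in this sequence or belong to the current system. By (9), each new triangle lies in the union of two listed ones. The cut contributes at most $2d(M+2L+1)$ triangles.

*Branches.* For each leaf $t$, the triangle $R_t=T(t,-1)$ has now been listed. List $R_t=T(t,-1)$ for the non-leaf nodes, children before parents. Each is the union of the triangles of its two children. The list ends with $R_{\text{root}}=\mathcal A\times\mathcal C$.

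The number of terms is at most
$$M+2d(2L+1)(M+2L+1)\le(2d+1)(M+1)(2L+1)^2\le2n^5(2L+1)^2.\qquad\square$$

**Theorem 5.2** *Let $n,k,r$ be positive integers with $4r^2<k$ and $6rk\le n$. The length $L$ of every L-M-G branch-and-cut proof of infeasibility of $\mathcal I_{n,k}$ satisfies*
$$2L+1\ \ge\ \frac{2^{r/4}}{2n^{5/2}}.$$
*In particular, if $k=\lfloor n^{2/3}\rfloor$, then $L\ge2^{\,n^{1/3}/24-O(\log n)}$.*

**Proof:** Lemma 5.1 and Proposition 4.3 give $2n^5(2L+1)^2\ge2^{r/2-1}$, which is the first claim. For the second, let $n\ge216$ and take $r=\lfloor n^{1/3}/6\rfloor$. □

The second claim implies Theorem 5.8 of Dash (2002), including its quantitative bound.

The same proof allows split cuts, which Dash (2010) treated by interpolation. Let $\pi$ and $\pi_0$ be integral, and let $h\ge0$ be valid for the current polytope on each side of the disjunction $\pi^Tw\le\pi_0$ or $\pi^Tw\ge\pi_0+1$. Farkas' lemma gives combinations $u,v$ and numbers $\mu,\nu\ge0$ with
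$$h=u+\mu(\pi_0-\pi^Tw)=v+\nu(\pi^Tw-\pi_0-1).$$
At a 0-1 point, one of the two parenthesized terms is non-negative. So $h$ follows from $u$ and $v$, and the conclusion of Lemma 2.1 holds.

## 6 Some open questions

Our argument does not cover the $N$-cuts and $N_+$-cuts of Lovász and Schrijver. For these, quadratic terms may cancel between different brackets of (1), and the proof of Lemma 2.1 breaks down. Sheshadri (2026) obtains exponential bounds for such cuts by a much longer argument.

**Question 6.1** *Is there a comparably short proof of an exponential lower bound for $\mathcal I_{n,k}$ when $N$-cuts are allowed?*

We also used the fact that each $R_t$ is a product set, which can fail when one branches on general integral disjunctions. Gläser and Pfetsch (2023) study branch-and-bound with such disjunctions by interpolation.

**Question 6.2** *Can Lemma 4.2 be adapted to give a direct lower bound for branch-and-cut proofs with general disjunctions?*
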